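# GRAPH DOMAIN ADAPTATION VIA ONE EIGENVECTOR AND ONE EXPONENTIAL MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

You et al. (2023) bound the target risk of a graph neural network (GNN) by two properties of its filter, spectral smoothness (SS) and maximum frequency response (MFR). Their proof imports a perturbation expansion for graph filters and a uniform convergence theorem. This paper gives a short proof that imports neither. (**i**) Testing the filter on one eigenvector at a time gives the stability estimate, with no eigenvector misalignment and no remainder. (**ii**) One exponential moment gives the sampling estimate, directly from the pseudo-dimension of the hypothesis class. (**iii**) For mean and max readouts, these estimates imply the original bound and its semi-supervised extension, with smaller constants. (**iv**) For the sum readout, the printed bound is false. We give a counterexample and prove the bound with a sharp corrected constant.

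## 1 INTRODUCTION

Graph domain adaptation (GDA) asks how a model trained on one distribution of graphs performs on another. The main theorem of You et al. (2023), the combination of their Corollary 1 and Lemma 2, answers this with a Wasserstein bound whose coefficient is controlled by SS and MFR.

Most of the work in their proof is done by two cited theorems. One expands a perturbed filter to first order, which leaves a misalignment factor and a remainder to be controlled. The other is a uniform deviation bound, normally proved through Rademacher complexity and McDiarmid's inequality. This raises a question: *how much of this machinery does the GDA bound need?* We answer in three steps.

(**i**) **Sampling in one estimate.** We place each training example at random among three fresh ones. One application of Jensen's inequality then removes both the population risk and the real-valued loss. Counting binary patterns finishes the proof (Lemma 1).

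(**ii**) **Stability without an expansion.** On one of its eigenvectors, an adjacency matrix acts as a scalar. The scalar definition of SS therefore applies directly, whatever the size of the perturbation (Lemma 2).

(**iii**) **The full bound.** The two lemmas and the triangle inequality give Theorem 1 and its semi-supervised form. Our statement departs from the original only where the original fails: sum pooling over $N_G$ nodes costs a factor $\sqrt{N_G}$ (Section 5).

## 2 RELATED WORKS

**Graph domain adaptation.** Wasserstein bounds on target risk appear in Redko et al. (2017) and Shen et al. (2018). Our transport step is that of Shen et al., unchanged. Chuang & Jegelka (2022) apply it to GNNs with the tree mover's distance. You et al. (2023) apply it with the matching distance, building on Gama et al. (2020, Theorem 1). The misalignment factor and the remainder persist in the multi-layer bound of Liu et al. (2024).

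**Lipschitz functions of matrices.** The inequality $\|\mathcal S(A_1)-\mathcal S(A_2)\|_{\mathsf F}\le C_\lambda\|A_1-A_2\|_{\mathsf F}$ behind Lemma 2 is classical (Kittaneh, 1985; see also Wihler, 2009). Koke & Kutyniok (2022) and Koke (2023) already base the stability of graph networks on Frobenius estimates of this kind. We include a one-line version of the classical argument and claim no novelty for the inequality.

**Ghost samples.** Enlarged ghost samples go back at least to Devroye (1982). The closest precedent for Lemma 1 is Catoni (2004; 2007), who combines them with exponential moments and convexity in a PAC-Bayesian treatment of classification. Random selection from a table is also used by Steinke & Zakynthinou (2020). Portier (2026) obtains relative deviation bounds for VC-subgraph classes from Jensen's inequality. Reducing real functions to threshold indicators is standard (Vapnik, 1998). Our arrangement puts random thresholds in the ghost table, so that this reduction and the symmetrization are the same step.

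## 3 PRELIMINARIES

**Problem setup.** Each graph $G=(A,X)\in\mathcal G$ has $N_G$ nodes, a symmetric adjacency matrix $A$, and features $X\in\mathbb R^{N_G\times D}$ with $\|X\|_{\rm op}\le1$. The matching distance is a minimum over permutation matrices:
$$\eta(G_1,G_2)=\min_P\big\{\|X_1-PX_2\|_{\mathsf F}+\|A_1-PA_2P^{\mathsf T}\|_{\mathsf F}\big\}.$$
A model is $h=g\circ f$, where $g:\mathbb R^{D'}\to[0,1]$ is Lipschitz and
$$f(G)=r\big(\sigma(\mathcal S(A)XW)\big).\tag{1}$$
Here $\|W\|_{\rm op}\le1$, the entrywise map $\sigma$ is 1-Lipschitz, and $r$ is the columnwise mean, max or sum. For these three readouts we set $\kappa=1/\sqrt{N_G}$, $1$ and $\sqrt{N_G}$, respectively.

The filter acts on an orthogonal eigendecomposition by $\mathcal S(U\Lambda U^{\mathsf T})=U\mathcal S(\Lambda)U^{\mathsf T}$. This covers polynomials and convergent power series. Its SS constant $C_\lambda$ and MFR constant $M$ satisfy
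$$|\mathcal S(\lambda)-\mathcal S(\mu)|\le C_\lambda|\lambda-\mu|,\qquad|\mathcal S(\lambda)|\le M$$
for all $\lambda,\mu$ in the union of the spectra of graphs in $\mathcal G$.

**Risks and distances.** For a domain $\mathrm D\in\{\mathrm S,\mathrm T\}$ with graph distribution $\mathbb P_{\rm D}$, put $\epsilon_{\rm D}(h,h')=\mathbb E_{\mathbb P_{\rm D}}|h(G)-h'(G)|$. The labeling function is $\hat h:\mathcal G\to[0,1]$, and $\hat\epsilon_{\rm S}$ is the empirical risk on $N_{\rm S}$ i.i.d. source graphs. The Wasserstein distance, taken to be finite, is
$$W_1=\sup\big\{\mathbb E_{\mathbb P_{\rm T}}\varphi-\mathbb E_{\mathbb P_{\rm S}}\varphi:\ \varphi\text{ is 1-Lipschitz for }\eta\big\}.$$
Given constants $C_f,C_g$, let
$$\omega=\inf_{h^*}\big\{\epsilon_{\rm S}(h^*,\hat h)+\epsilon_{\rm T}(h^*,\hat h)\big\},$$
where $h^*:\mathcal G\to[0,1]$ ranges over all $C_fC_g$-Lipschitz functions. You et al. restrict $h^*$ to compositions of a $C_f$-Lipschitz encoder and a $C_g$-Lipschitz discriminator. That can only increase $\omega$, so our bounds also hold with their definition.

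**Hypothesis class.** The class $\mathcal H$ consists of functions $\mathcal G\to[0,1]$ and has pseudo-dimension $d\ge1$. That is, $d$ is the largest number of pairs $(G,t)$ on which the indicators $\mathbf 1[h(G)>t]$ realize every binary pattern. We use the usual conventions that suprema over $\mathcal H$ are measurable and that sample sizes are at least $d$. For $\delta\in(0,1)$ and $N\ge d$, write
$$\Delta(N)=\sqrt{\frac{d\log(4eN/d)+\log(1/\delta)}N},\qquad B(N)=\sqrt{\frac{4d\log(eN/d)+\log(1/\delta)}N}.$$
Then $\Delta(N)\le B(N)$, because $4\le(eN/d)^3$.

**The bound to be proved.** You et al. state that, with probability at least $1-\delta$,
$$\epsilon_{\rm T}(h,\hat h)\le\hat\epsilon_{\rm S}(h,\hat h)+B(N_{\rm S})+2C_fC_gW_1+\omega,\qquad C_f=\max\{C_\lambda K_1+\varepsilon K_2,\ M\}.\tag{2}$$
Here $g$ is $C_g$-Lipschitz, $K_1\ge1$ accounts for eigenvector misalignment, $K_2\ge0$ bounds the multiplier of the remainder, and $\varepsilon\ge0$ bounds the edge perturbations.

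**Two elementary facts.** Besides the spectral theorem and the inequalities of Jensen and Markov, we need the following. Appendix E recalls their short proofs.

**Fact 1** (Hoeffding, 1963). If $\xi\in[0,1]$, then $\mathbb Ee^{s(\mathbb E\xi-\xi)}\le e^{s^2/8}$ for all real $s$.

**Fact 2** (Sauer, 1972). On any $m\ge d$ pairs $(G,t)$, the indicators $\mathbf 1[h(G)>t]$, $h\in\mathcal H$, realize at most $(em/d)^d$ patterns.

## 4 METHODS

### 4.1 The GDA Bound from Two Estimates

We begin with the part that does not depend on graph structure. The examples need not be identically distributed, which will be useful in Section 4.3.

□ **Lemma 1.** Let $(G_n,Y_n)\in\mathcal G\times[0,1]$, $n=1,\dots,N$, be independent, with $N\ge d$. Put $\hat R(h)=\frac1N\sum_n|h(G_n)-Y_n|$ and $R(h)=\mathbb E\hat R(h)$. With probability at least $1-\delta$,
$$R(h)\le\hat R(h)+\Delta(N)\qquad\text{for all }h\in\mathcal H.\tag{3}$$

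*Proof.* See Appendix A.

The second estimate charges edge perturbations to SS and feature perturbations to MFR.

□ **Lemma 2.** For $f$ as in (1), all $G_1,G_2\in\mathcal G$ and every permutation matrix $P$,
$$\|f(G_1)-f(G_2)\|_2\le\kappa\Big(C_\lambda\|A_1-PA_2P^{\mathsf T}\|_{\mathsf F}+\|\mathcal S(A_2)\|_{\rm op}\|X_1-PX_2\|_{\mathsf F}\Big).\tag{4}$$
In particular, $f$ is $\kappa\max\{C_\lambda,M\}$-Lipschitz for $\eta$.

*Proof.* See Appendix B.

□ **Theorem 1.** With probability at least $1-\delta$, the following holds simultaneously for all models $h=g\circ f\in\mathcal H$, all $C_g\ge\|g\|_{\rm Lip}$ and all $C_f\ge\kappa\max\{C_\lambda,M\}$:
$$\epsilon_{\rm T}(h,\hat h)\le\hat\epsilon_{\rm S}(h,\hat h)+\Delta(N_{\rm S})+2C_fC_gW_1+\omega.\tag{5}$$

*Proof.* See Appendix C.

### 4.2 Strength and Simplicity of the Proof

**Recovering the original bound.** For mean and max readouts, $\kappa\le1$. Since $C_\lambda\le C_\lambda K_1+\varepsilon K_2$, the constant $C_f$ in (2) is admissible in Theorem 1. Together with $\Delta\le B$, this proves (2), with the same $C_f$ and the same $\omega$. Likewise, (4) implies Lemmas 1 and 2 of You et al. for these readouts. The assumption of bounded edge perturbations is never used. For the sum readout, we obtain (2) with $C_f$ multiplied by $\sqrt{N_G}$.

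**What has been removed?** The original proof can already be shortened by substituting Kittaneh's inequality for the theorem of Gama et al. This is the simplest route we know from existing results, so Table 1 compares against it as well.

Table 1: Ingredients of three proofs, with cited theorems unpacked. All share the transport step and Facts 1 and 2.

| Ingredient | You et al. | With Kittaneh's inequality | This paper |
|---|---|---|---|
| Expansion of matrix powers and control of the remainder | yes | no | no |
| Eigenvector misalignment estimate | yes | no | no |
| McDiarmid's inequality | yes | yes | no |
| Separate Rademacher bound on the expected supremum | yes | yes | no |
| Separate reduction from real losses to binary patterns | yes | yes | no |
| Ghost sample | yes | yes | yes |

The textbook deviation bound (Mohri et al., 2018, Theorem 11.8) is also stated for the pseudo-dimension of the *loss* class, whereas (2) uses that of $\mathcal H$. Lemma 1 works with $\mathcal H$ itself, so no conversion is needed.

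### 4.3 The Semi-Supervised Bound

Suppose the domains have labeling functions $\hat h_{\rm S},\hat h_{\rm T}:\mathcal G\to[0,1]$. We also observe $N'_{\rm T}$ i.i.d. labeled target graphs, independent of the source sample, with empirical risk $\hat\epsilon_{\rm T}$. Put $N=N_{\rm S}+N'_{\rm T}$ and $\alpha=N_{\rm S}/N$.

□ **Corollary 1.** With probability at least $1-\delta$, for all $h,C_f,C_g$ as in Theorem 1 such that both labeling functions are $C_fC_g$-Lipschitz,
$$\epsilon_{\rm T}(h,\hat h_{\rm T})\le(1-\alpha)\hat\epsilon_{\rm T}(h,\hat h_{\rm T})+\alpha\hat\epsilon_{\rm S}(h,\hat h_{\rm S})+\Delta(N)+\alpha(2C_fC_gW_1+\omega'),\tag{6}$$
where $\omega'=\min_{\mathrm D\in\{\mathrm S,\mathrm T\}}|\epsilon_{\rm D}(h,\hat h_{\rm S})-\epsilon_{\rm D}(h,\hat h_{\rm T})|$.

*Proof.* See Appendix D.

Lemma 3 of You et al. has $\alpha\sqrt{2B(N'_{\rm T})^2+2B(N_{\rm S})^2}$ in place of $\Delta(N)$. In their regime $d\le N'_{\rm T}\le N_{\rm S}$, that term is at least $\Delta(N)$, because $\alpha\ge\frac12$, $B\ge\Delta$, and $\Delta$ decreases on $[d,\infty)$. Thus (6) implies their inequality, and its sampling error depends only on the pooled sample size.

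## 5 EXAMPLES

**Configurations.** Take the sum readout with $D=D'=1$, $W=1$, $\sigma(z)=z$ and $\mathcal S\equiv1$. Then $C_\lambda=0$ and $M=1$. Let $\mathcal G$ consist of two edgeless graphs, so that $\varepsilon=0$. Every node of $G_0$ has feature $0$, and every node of $G_1$ has feature $1/(2N_G)$. Let the source and target be point masses at $G_0$ and $G_1$. Then
$$f(G_0)=0,\qquad f(G_1)=\tfrac12,\qquad W_1=\eta(G_0,G_1)=\frac1{2\sqrt{N_G}}.$$
Let $g_\pm(z)$ be $\frac12\pm z$ clipped to $[0,1]$, and set $C_g=1$ and $h=g_+\circ f$. In both cases below, $\mathcal H=\{h,\hat h\}$ has $d=1$, and the empirical source risk is zero.

**Results.** (**i**) **The printed bound fails for sum pooling.** Take $\hat h\equiv\frac12$. A constant discriminator gives $\omega=0$, and the constant in (2) is $C_f=1$. So (2) asserts that
$$\tfrac12\le B(N_{\rm S})+1/\sqrt{N_G}.$$
For $N_G\ge5$ and large $N_{\rm S}$, this fails with probability one. The factor $\sqrt{N_G}$ is lost at step (b) in Appendix A of You et al., where the readout is treated as nonexpansive.

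(**ii**) **The corrected constant is sharp.** Take $\hat h=g_-\circ f$ and $C_f=\sqrt{N_G}$. Again $\omega=0$, and now $\epsilon_{\rm T}(h,\hat h)=1=2C_fC_gW_1$. So (5) is an equality up to $\Delta(N_{\rm S})$, which tends to zero.

## 6 CONCLUSIONS

The spectral GDA bound follows from a scalar inequality tested on eigenvectors and from one exponential moment. For mean and max readouts, this proves the theorem of You et al. in full and removes its misalignment and remainder terms. For the sum readout, the printed statement is false, and the same argument proves a sharp correction.

## REFERENCES

Olivier Catoni. Improved Vapnik Cervonenkis bounds. *arXiv:math/0410280*, 2004.

Olivier Catoni. PAC-Bayesian supervised classification: The thermodynamics of statistical learning. *arXiv:0712.0248*, 2007.

Ching-Yao Chuang and Stefanie Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. *arXiv:2210.01906*, 2022.

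Luc Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

Fernando Gama, Joan Bruna, and Alejandro Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 68:5680–5695, 2020.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Fuad Kittaneh. On Lipschitz functions of normal operators. *Proceedings of the American Mathematical Society*, 94:416–418, 1985.

Christian Koke. Limitless stability for graph convolutional networks. *arXiv:2301.11443*, 2023.

Christian Koke and Gitta Kutyniok. Graph scattering beyond wavelet shackles. In *NeurIPS*, 2022.

Meihan Liu, Zeyu Fang, Zhen Zhang, Ming Gu, Sheng Zhou, Xin Wang, and Jiajun Bu. Rethinking propagation for unsupervised graph domain adaptation. In *AAAI*, 2024.

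Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

Alain Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

François Portier. A uniform relative deviation inequality for VC-subgraph classes. *arXiv:2607.11719*, 2026.

Ievgen Redko, Amaury Habrard, and Marc Sebban. Theoretical analysis of domain adaptation with optimal transport. In *ECML PKDD*, 2017.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Jian Shen, Yanru Qu, Weinan Zhang, and Yong Yu. Wasserstein distance guided representation learning for domain adaptation. In *AAAI*, 2018.

Thomas Steinke and Lydia Zakynthinou. Reasoning about generalization via conditional mutual information. *arXiv:2001.09122*, 2020.

Vladimir Vapnik. *Statistical Learning Theory*. Wiley, 1998.

Thomas P. Wihler. On the Hölder continuity of matrix functions for normal matrices. *Journal of Inequalities in Pure and Applied Mathematics*, 10(4), Article 91, 2009.

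Yuning You, Tianlong Chen, Zhangyang Wang, and Yang Shen. Graph domain adaptation via theory-grounded spectral regularization. In *ICLR*, 2023.

## APPENDIX

### A PROOF FOR LEMMA 1

For a triple $z=(G,Y,t)$, define the binary loss
$$\ell_h(z)=\big|\mathbf 1[h(G)>t]-\mathbf 1[Y>t]\big|.$$
Its average over a uniform $t\in[0,1]$ is $|h(G)-Y|$.

Fill an $N\times4$ table with independent triples $z_{nj}$. Each triple in row $n$ is a copy of $(G_n,Y_n)$ together with an independent uniform threshold. In each row, independently pick a uniform column $J_n$. We take the $(G,Y)$ parts of the picked entries as the training sample, since they have the required law. Set
$$Q_h=\sum_{n=1}^N\Big(\frac14\sum_{j=1}^4\ell_h(z_{nj})-\ell_h(z_{nJ_n})\Big),\qquad\Phi=\sup_{h\in\mathcal H}\big(R(h)-\hat R(h)\big).$$

*Fix the picks and the training sample.* Each row has three unpicked entries of weight $\frac14$ and one picked entry of weight $-\frac34$. Averaging $Q_h$ over the unpicked entries and all thresholds therefore gives $\frac{3N}4(R(h)-\hat R(h))$.

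*Fix the table instead.* Now $Q_h$ is a sum of $N$ independent terms $\mathbb E\xi_n-\xi_n$, where $\xi_n=\ell_h(z_{nJ_n})\in\{0,1\}$. It depends on $h$ only through the pattern of $\mathbf 1[h(G)>t]$ on the $4N$ entries.

Consequently, for $s>0$,
$$\mathbb Ee^{3sN\Phi/4}\overset{(a)}\le\mathbb E\max_he^{sQ_h}\overset{(b)}\le(4eN/d)^d\,e^{Ns^2/8}.$$
Here (a) is Jensen's inequality under the first conditioning. For (b), use the second conditioning, bound the maximum by a sum over distinct patterns, and apply Facts 1 and 2.

Take $u=\Delta(N)$ and $s=4u$. Markov's inequality gives
$$\Pr(\Phi>u)\le(4eN/d)^d\,e^{2Nu^2-3Nu^2}=\delta.\qquad∎$$

### B PROOF FOR LEMMA 2

Relabeling the nodes of $G_2$ changes neither its spectrum nor $f(G_2)$, since $\mathcal S(PAP^{\mathsf T})=P\mathcal S(A)P^{\mathsf T}$. So we may take $P=I$.

If $A_2v=\mu v$, then
$$\|(\mathcal S(A_1)-\mathcal S(A_2))v\|_2=\|(\mathcal S(A_1)-\mathcal S(\mu)I)v\|_2\le C_\lambda\|(A_1-\mu I)v\|_2=C_\lambda\|(A_1-A_2)v\|_2.$$
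The inequality holds coordinate by coordinate in an orthonormal eigenbasis of $A_1$, where it reduces to $|\mathcal S(\lambda)-\mathcal S(\mu)|\le C_\lambda|\lambda-\mu|$. Squaring and summing over an orthonormal eigenbasis of $A_2$ gives
$$\|\mathcal S(A_1)-\mathcal S(A_2)\|_{\mathsf F}\le C_\lambda\|A_1-A_2\|_{\mathsf F}.$$
Since $\|X_1\|_{\rm op}\le1$, it follows that
$$\begin{aligned}\|\mathcal S(A_1)X_1-\mathcal S(A_2)X_2\|_{\mathsf F}&\le\|(\mathcal S(A_1)-\mathcal S(A_2))X_1\|_{\mathsf F}+\|\mathcal S(A_2)(X_1-X_2)\|_{\mathsf F}\\&\le C_\lambda\|A_1-A_2\|_{\mathsf F}+\|\mathcal S(A_2)\|_{\rm op}\|X_1-X_2\|_{\mathsf F}.\end{aligned}$$

Multiplying by $W$ and applying $\sigma$ do not increase Frobenius distances. The readout is $\kappa$-Lipschitz on each column, and hence on the whole matrix. For mean and sum this is Cauchy–Schwarz, and for max it is $|\max_ia_i-\max_ib_i|\le\|a-b\|_2$. This proves (4). The Lipschitz bound follows by choosing the optimal $P$ and using $\|\mathcal S(A_2)\|_{\rm op}\le M$. ∎

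### C PROOF FOR THEOREM 1

Put $L=C_fC_g$. By Lemma 2, $h$ is $L$-Lipschitz. If $h^*$ is also $L$-Lipschitz, then $|h-h^*|$ is $2L$-Lipschitz, so the definition of $W_1$ gives
$$\epsilon_{\rm T}(h,h^*)\le\epsilon_{\rm S}(h,h^*)+2LW_1.\tag{7}$$
Applying the triangle inequality once in each domain,
$$\epsilon_{\rm T}(h,\hat h)\le\epsilon_{\rm T}(h,h^*)+\epsilon_{\rm T}(h^*,\hat h)\le\epsilon_{\rm S}(h,\hat h)+2LW_1+\epsilon_{\rm S}(h^*,\hat h)+\epsilon_{\rm T}(h^*,\hat h).$$
Take the infimum over $h^*$, and bound $\epsilon_{\rm S}(h,\hat h)$ by Lemma 1 with $Y_n=\hat h(G_n)$. The event in Lemma 1 does not depend on $h$, $C_f$ or $C_g$, so (5) holds for all of them simultaneously. ∎

### D PROOF FOR COROLLARY 1

Apply (7) with $h^*=\hat h_{\rm T}$ and with $h^*=\hat h_{\rm S}$. The better of the two resulting bounds gives
$$\epsilon_{\rm T}(h,\hat h_{\rm T})-\epsilon_{\rm S}(h,\hat h_{\rm S})\le2C_fC_gW_1+\omega'.$$
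Lemma 1 on the pooled sample gives, with probability at least $1-\delta$ and for all $h$,
$$(1-\alpha)\epsilon_{\rm T}(h,\hat h_{\rm T})+\alpha\epsilon_{\rm S}(h,\hat h_{\rm S})\le(1-\alpha)\hat\epsilon_{\rm T}(h,\hat h_{\rm T})+\alpha\hat\epsilon_{\rm S}(h,\hat h_{\rm S})+\Delta(N).$$
Adding $\alpha$ times the first inequality to the second proves (6). ∎

### E STANDARD PROOFS FOR FACTS 1 AND 2

*Fact 1.* The function $\psi(s)=\log\mathbb Ee^{s(\mathbb E\xi-\xi)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under an exponentially tilted law on $[0,1]$, so $\psi''\le\frac14$. Hence $\psi(s)\le s^2/8$. ∎

*Fact 2.* Following Pajor (1985), we show by induction on $|\mathcal F|$ that a nonempty family $\mathcal F\subseteq\{0,1\}^m$ shatters at least $|\mathcal F|$ sets of coordinates. Here a set is shattered if every binary pattern occurs on it.

A single pattern shatters the empty set. Otherwise, split $\mathcal F$ into two parts along a nonconstant coordinate $i$. A set shattered by either part avoids $i$ and is shattered by $\mathcal F$. If both parts shatter $I$, then $\mathcal F$ also shatters $I\cup\{i\}$. So $\mathcal F$ shatters at least as many sets as the two counts combined, which completes the induction.

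In Fact 2, no shattered set has more than $d$ elements. Therefore
$$|\mathcal F|\le\sum_{k\le d}\binom mk\le\Big(\frac md\Big)^d\Big(1+\frac dm\Big)^m\le\Big(\frac{em}d\Big)^d.\qquad∎$$
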